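\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^*}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Cov}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\vr}{\mathrm{var}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\later}{\mathrm{later}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Between Step Decay and Iterate Averaging:\\ How Many Checkpoints Does SGD Need For Least Squares?}
\author{Claude}
\date{Autonomous unpublished manuscript}

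\begin{document}
\maketitle

\begin{abstract}
On streaming least squares with condition number $\kappa$, averaging the iterates of stochastic gradient descent (SGD) attains the minimax rate $\sigma^2d/T$. Ge, Kakade, Kidambi and Netrapalli showed that a single iterate comes within a factor $\log\kappa$ of this rate when the stepsizes decay geometrically. We determine the whole trade-off between these two results. If the output is a linear combination of $k$ iterates, then the best factor achievable over all stepsizes, all choices of the iterates and all weights is
\[
\Theta\left(1+\frac{\log_+^2(\kappa/k)}{\log\kappa}\right).
\]
The lower bound holds on one fixed instance, and it allows stepsizes and weights of any sign and size. So the logarithm paid by step decay survives even when $\kappa^{0.99}$ checkpoints are merged, and the number of checkpoints needed to remove it is $\kappa\cdot2^{-\Theta(\sqrt{\log\kappa})}$. The upper bound is attained by restarting step decay many times, with geometrically spaced periods, and taking a plain average. Raising the stepsize is necessary: for non-increasing schedules the best factor is $\Theta(1+\log_+(\kappa/k))$, which can be larger by $\sqrt{\log\kappa}$. Without strong convexity, the displayed trade-off holds with $T$ in place of $\kappa$.
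\end{abstract}

\section{Introduction}

There are two standard ways to remove the noise from a run of SGD. One is to average the iterates, and the other is to decay the learning rate and keep the last iterate. Practice often mixes the two: a few checkpoints are saved along a decaying or cyclical schedule and are merged afterwards \citep{Izmailov18,Kaddour22}. For least squares regression, the known guarantees sit at the two extremes.

{\bf All iterates:} Averaging \citep{Ruppert88,PolyakJ92} with a constant stepsize has excess risk $O(\sigma^2d/T)$, which is the statistical minimax rate \citep{BachM13,JainKKNPS17}.

{\bf One iterate:} \citet{GeKKN19} proved that polynomially decaying stepsizes lose a factor $\kappa$ on the final iterate. Their Step Decay schedule loses only $\log T$, and a refinement loses $\log\kappa$. The logarithm is real for Step Decay itself, and a schedule adapted to the spectrum removes it when the spectrum is skewed \citep{PanYZ22}.

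There are good reasons to expect that little is needed to remove the logarithm in general. In non-smooth optimization, the logarithmic loss of the final iterate disappears under a better schedule \citep{JainNN19}. For least squares, the mean of $\log\kappa$ independent copies of the final iterate would have minimax variance, and one may hope to extract such copies from a single run. This suggests the question studied here:

\begin{quote}
``With a free choice of the learning rate schedule, how many iterates of SGD must be combined to reach the minimax rate for least squares? What is the best rate with fewer?''
\end{quote}

\begin{algorithm}[t]
\caption{Multi-period Step Decay with checkpoint averaging}\label{algo:main}
\KwIn{Initial vector, integers $n\ge\ell\ge1$ and $\nu\ge2$, offsets $\cB\subseteq\{0,\dots,n-\ell\}$ that are at least $\ell$ apart}
\KwOut{The mean of the saved checkpoints}
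\For{$b\in\cB$}{
 \For{cycle $\gets1$ \KwTo $2^{n-b-\ell}$}{
  \For{phase $r\gets\ell,\ell-1,\dots,0$}{
   $q_r\gets\lceil2^\ell/\ell\rceil+2^r+2^{\ell-r}$\;
   Take $\nu2^bq_r$ SGD steps with stepsize $\max\{1,2^{r-1}\}/(\nu q_rR^2)$\;
   If $r=0$, save a checkpoint after every $\nu q_0$ of these steps\;
  }
 }
}
\end{algorithm}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Number of checkpoints & Best non-increasing schedule & Best schedule\\
 & (Theorem~\ref{thm:monotone}) & (Theorems~\ref{thm:lower} and~\ref{thm:upper})\\\hline
any $k$ & $1+\log_+(\kappa/k)$ & $1+\log_+^2(\kappa/k)/\log\kappa$\\\hline
$1\le k\le\kappa^{0.99}$ & $\log\kappa$ & $\log\kappa$\\\hline
$k=\kappa\cdot2^{-\sqrt{\log\kappa}}$ & $\sqrt{\log\kappa}$ & $1$\\\hline
$k\ge\kappa$ & $1$ & $1$\\\hline
\end{tabular}
\caption{Worst case excess risk divided by $\sigma^2d/T$, for strongly convex least squares with $T$ large enough that the initial error is negligible. Every entry is tight up to universal constants. The upper bound for $k=1$ is Proposition~3 of \citet{GeKKN19}.}\label{tab:main}
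\end{table}

\paragraph{Our contributions:} We answer both parts of the question up to universal constants in the risk, for a known horizon $T$. Table~\ref{tab:main} gives an overview.
\begin{itemize}
\item {\em Sub-optimality of sparse averaging:} On one fixed instance, every linear combination of $k$ iterates, under every real stepsize sequence, loses a factor $\Omega(1+\log_+^2(\kappa/k)/\log\kappa)$. Hence merging $\kappa^{0.99}$ checkpoints improves on the single-iterate guarantee of \citet{GeKKN19} by at most a constant factor, even if the schedule and the weights are tuned to the instance.
\item {\em Optimality of multi-period step decay:} Algorithm~\ref{algo:main} matches this bound for every $k$, with and without strong convexity. It reaches the minimax rate with $\kappa\cdot2^{-\sqrt{\log\kappa}}$ checkpoints, which is fewer than $\kappa$ divided by any fixed power of $\log\kappa$.
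\item {\em The stepsize has to go back up:} For non-increasing schedules the best factor is $\Theta(1+\log_+(\kappa/k))$. They need $\Omega(\kappa)$ checkpoints for the minimax rate. Thus warm restarts beat every decaying schedule by an unbounded factor, already on convex quadratics.
\end{itemize}

{\bf Related work:} {\em Final iterate for least squares.} The known-horizon lower bounds that we are aware of concern particular schedules: polynomial decay \citep{GeKKN19,WuZBGK22} and geometric decay \citep{PanYZ22,WuZBGK22}. \citet{ColombanBS26} compute exact risks of specific schedules for discrete features. The closest result is that of \citet{PanYZ22}. If $s_i$ eigenvalues lie in the $i$-th dyadic band, their schedule has variance $O(\sigma^2(\sum_i\sqrt{s_i})^2/T)$. Our hard instance has one eigenvalue per band, which is the worst case for their upper bound.

{\em Checkpoint averaging.} Warm restarts were popularized by \citet{LoshchilovH17}, and \citet{Izmailov18} average the ends of the cycles. Algorithm~\ref{algo:main} is a method of this type, and its new ingredient is the use of many periods. Quadratic models have been used to analyze strided averages \citep{Granziol20}, the correspondence between averaging and decay \citep{Sandler23}, and shrinkage between the last checkpoint and a checkpoint average \citep{OusherovitchW26}. \citet{Meterez26} analyze horizon-free schedules with dense averaging. The preprint \citep{Adaptive26} shows that adaptive convex averaging weights have the same minimax value as fixed ones, for a prescribed schedule. To our knowledge, the joint optimum over schedules and $k$-sparse weights had not been determined.

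{\em Techniques.} The upper bound treats multiplicative noise as in \citet{JainKKNPS17} and \citet{GeKKN19}, and its burn-in is the doubling scheme of \citet{HazanK14}. The lower bound borrows ideas from harmonic analysis: Calder\'on--Zygmund stopping intervals, the level-by-level argument behind the $L\log L$ theorem of \citet{Stein69}, and two-point inequalities in the style of \citet{Hajlasz96}. All the proofs are self-contained.

{\bf Paper organization:} Section~\ref{sec:setup} fixes the model, Section~\ref{sec:main} states the three theorems with the ideas behind them, and Section~\ref{sec:conc} discusses their scope. The proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}
{\bf Notation:} Logarithms are in base $2$ and $\log_+x=\max\{0,\log x\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. For $x\ge2$ and $k\ge1$, put
\[
\Phi(x,k)=1+\frac{\log_+^2(x/k)}{\log x}.
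\]

We use the model of \citet{GeKKN19}. The objective on $\mathbb{R}^d$ is $f(\w)=\frac12\E(y-\langle\w,\x\rangle)^2$. It has Hessian $\Cov=\E[\x\x^\top]$ and a minimizer $\ws$, and the noise is $\epsilon=y-\langle\ws,\x\rangle$. Every instance satisfies
\begin{equation}\label{eq:assume}
\E[\epsilon^2\x\x^\top]\preceq\sigma^2\Cov\qquad\text{and}\qquad\E[\|\x\|^2\x\x^\top]\preceq R^2\Cov .
\end{equation}
It has {\em condition number at most $\kappa$} if $\lambda_{\min}(\Cov)\ge R^2/\kappa$. In the {\em smooth case} no lower bound on $\Cov$ is assumed. Given independent samples $(\x_t,y_t)$ and a starting point $\w_0$, SGD computes
\[
\w_t=\w_{t-1}+\eta_t\,(y_t-\langle\w_{t-1},\x_t\rangle)\,\x_t,\qquad t=1,\dots,T.
\]

A {\em $k$-checkpoint scheme} consists of real stepsizes $\eta_1,\dots,\eta_T$ and real weights $c_0,\dots,c_T$, chosen before the samples are drawn, such that $\sum_tc_t=1$ and at most $k$ of $c_1,\dots,c_T$ are non-zero. Its output is
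\[
\wh=\sum_{t=0}^Tc_t\w_t .
\]
The starting point is not counted, so when $\w_0=0$ the output is an arbitrary linear combination of $k$ iterates. The final iterate is a $1$-checkpoint scheme.

\section{Main results}\label{sec:main}
Section~\ref{sec:lower} gives the lower bound for all schemes, Section~\ref{sec:upper} gives a scheme that attains it, and Section~\ref{sec:monotone} treats non-increasing schedules.

\subsection{Suboptimality of sparse averaging}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Fix $R,\sigma>0$.

\noindent{\bf Strongly convex case:} For every $\kappa\ge2$ there is an instance with condition number at most $\kappa$, dimension $d=\lfloor\log\kappa\rfloor$ and $f(\w_0)-f(\ws)\le\sigma^2$, such that for all $T\ge\kappa$, all $k\ge1$ and every $k$-checkpoint scheme,
\[
\E[f(\wh)]-f(\ws)\gtrsim\frac{\sigma^2d}{T}\cdot\Phi(\kappa,k).
\]
{\bf Smooth case:} For every $T\ge2$ there is an instance such that for all $k\ge1$ and every $k$-checkpoint scheme,
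\[
\E[f(\wh)]-f(\ws)\gtrsim\frac{R^2\|\w_0-\ws\|^2+\sigma^2d}{T}\cdot\Phi(T,k).
\]
\end{theorem}
The instance is chosen before the scheme. So the scheme may know the spectrum, and by conditioning it may also be randomized independently of the data.

Here is the idea. In an eigendirection with eigenvalue $\lambda$, the output is a weighted average of the noise in the samples, with weights $a_t(\lambda)$ whose sum is close to one. Dense averaging makes these weights about $1/T$ for all $\lambda$ at once. Step decay instead serves each dyadic band of eigenvalues with its own group of samples. The quantity $G=\sum_t\max_\lambda|a_t(\lambda)|$ measures how many separate groups are in use, and by Cauchy--Schwarz the variance is at least of order $\sigma^2G^2/T$. The main work is Lemma~\ref{lem:key}, which shows that $G$ must be of order $\log(\kappa/k)$ or more, wherever the checkpoints are placed and however their weights cancel.

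\subsection{Optimality of multi-period Step Decay}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $k\ge1$. In each case below there is a $k$-checkpoint scheme, with stepsizes in $[0,1/(2R^2)]$ and equal weights on its checkpoints, that has the stated guarantee.
\begin{itemize}
\item {\bf Strongly convex case:} Let $\kappa\ge2$ and $T\ge72\kappa$. On every instance with condition number at most $\kappa$,
\[
\E[f(\wh)]-f(\ws)\lesssim\kappa\exp\Big(-\frac{T}{4\kappa}\Big)\big(f(\w_0)-f(\ws)\big)+\frac{\sigma^2d}{T}\cdot\Phi(\kappa,k).
\]
\item {\bf Smooth case:} Let $T\ge56$. On every instance,
\[
\E[f(\wh)]-f(\ws)\lesssim\frac{R^2\|\w_0-\ws\|^2+\sigma^2d}{T}\cdot\Phi(T,k).
\]
\end{itemize}
The scheme is Algorithm~\ref{algo:main}, preceded in the first case by a burn-in. It depends only on $R$, $T$, $k$ and, in the first case, $\kappa$.
\end{theorem}
If the initial excess risk is at most $\sigma^2d$, the exponential term is negligible once $T$ exceeds a constant multiple of $\kappa\log\kappa$. Theorems~\ref{thm:lower} and~\ref{thm:upper} then match. In particular, let $A$ lie between a large constant and a small multiple of $\log\kappa$. The number of checkpoints needed to come within a factor $A$ of the minimax rate is
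\[
\kappa\cdot2^{-\Theta(\sqrt{A\log\kappa})}.
\]

To see where the square in $\Phi$ comes from, take $\ell\approx\log(\kappa/k)$. A cycle of Algorithm~\ref{algo:main} is essentially a step decay schedule with $\ell$ halvings, followed by a burst of $2^b$ checkpoints. Averaging within a burst handles the directions with $R^2/\lambda<2^b$, and averaging across cycles handles those with $R^2/\lambda>2^{b+\ell}$. Only the $\ell$ bands in between pay the step decay factor $\ell$. The offset $b$ moves these bad bands without changing the number of checkpoints. The algorithm divides its time among $m\approx(\log\kappa)/\ell$ offsets with disjoint bad bands. Each direction is then badly served for only a $1/m$ fraction of the run, and the loss is $1+\ell/m$.

The initial error term in the smooth case has no factor $d$. \citet{GeKKN19} asked whether this factor can be removed from their Theorem~2. Remark~\ref{rem:dim} shows that it can, with no change to their algorithm.

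\subsection{The stepsize has to go back up}\label{sec:monotone}
Call a scheme {\em non-increasing} if $1/R^2\ge\eta_1\ge\dots\ge\eta_T\ge0$. Its weights may still have any sign.
\begin{theorem}\label{thm:monotone}
Let $\kappa\ge2$, $T\ge\kappa$ and $k\ge1$. For every non-increasing $k$-checkpoint scheme there is an instance with condition number at most $\kappa$, $d=1$ and $f(\w_0)-f(\ws)\le\sigma^2$, on which
\[
\E[f(\wh)]-f(\ws)\gtrsim\frac{\sigma^2d}{T}\cdot\big(1+\log_+(\kappa/k)\big).
\]
Conversely, if $T\ge72\kappa$, some non-increasing $k$-checkpoint scheme satisfies the strongly convex bound of Theorem~\ref{thm:upper} with $1+\log_+(\kappa/k)$ in place of $\Phi(\kappa,k)$.
\end{theorem}
Under a decaying schedule the early checkpoints are too noisy to carry weight. The useful ones form a single burst at the end, so the same bands are bad throughout the run. The hard instance puts its eigenvalue in one of them, and thus depends on the scheme.

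\section{Conclusions and Discussion}\label{sec:conc}
The factor $\log\kappa$ in the guarantee of \citet{GeKKN19} cannot be removed by a better schedule or by merging a moderate number of checkpoints. It takes $\kappa^{1-o(1)}$ checkpoints, and near that threshold the optimal schedules are not monotone. A running average needs only one extra vector of memory. So where one can be maintained during training, our results give a reason to prefer it to merging saved checkpoints afterwards.

The results are worst case statements, and we have neither optimized the constants nor run experiments. They do not cover momentum, varying batch sizes, stepsizes chosen from the data, or methods that feed an average back into the run. The trade-off for these larger classes remains open.

\appendix
\section{Preliminaries}
The substitution $(\x,\w,\eta_t)\to(\x/R,R\w,R^2\eta_t)$ changes neither $\sigma$ nor the risk, so we take $R=1$ from now on. Then $\Cov^2\preceq\E[(\x\x^\top)^2]\preceq\Cov$, so all eigenvalues of $\Cov$ lie in $[0,1]$. For a given scheme define
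\[
g_t(\lambda)=\sum_{s=t}^Tc_s\prod_{r=t+1}^s(1-\eta_r\lambda),\qquad p(\lambda)=g_0(\lambda),\qquad a_t(\lambda)=\eta_t\lambda\,g_t(\lambda),\qquad V(\lambda)=\sum_{t=1}^Ta_t(\lambda)^2 .
\]
Since $g_{t-1}=c_{t-1}+g_t-a_t$, we have
\begin{equation}\label{eq:telescope}
g_t=\sum_{s\ge t}c_s-\sum_{s>t}a_s,\qquad\text{and in particular}\qquad p=1-\sum_{t=1}^Ta_t .
\end{equation}
Let $\e_t=\w_t-\ws$ and $\zeta_t=(\Cov-\x_t\x_t^\top)\e_{t-1}+\epsilon_t\x_t$. The $\zeta_t$ are martingale differences, because $\E[\epsilon\x]=0$. Unrolling $\e_t=(\Id-\eta_t\Cov)\e_{t-1}+\eta_t\zeta_t$ gives
\begin{equation}\label{eq:unroll}
\wh-\ws=p(\Cov)\e_0+\sum_{t=1}^T\eta_t\,g_t(\Cov)\zeta_t .
\end{equation}
The terms on the right are uncorrelated, and $f(\wh)-f(\ws)=\frac12\|\wh-\ws\|_\Cov^2$, where $\|\e\|_\Cov^2=\e^\top\Cov\e$.

\begin{lemma}[Risk of a scheme]\label{lem:risk}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Cov$.

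(a) If $\epsilon$ is independent of $\x$, with mean $0$ and variance $\sigma^2$, then every scheme satisfies
\[
2\big(\E[f(\wh)]-f(\ws)\big)\ge\|p(\Cov)\e_0\|_\Cov^2+\sigma^2\sum_jV(\lambda_j).
\]

(b) Suppose that all $\eta_t\in[0,1]$. Let $\e_0^\bias=\e_0$ and $\e_t^\bias=(\Id-\eta_t\x_t\x_t^\top)\e_{t-1}^\bias$, and put $\mathrm{Bias}=\E\|\sum_tc_t\e_t^\bias\|_\Cov^2$. Then
\begin{align}
\E[f(\wh)]-f(\ws)&\le\mathrm{Bias}+2\sigma^2\sum_jV(\lambda_j),\label{eq:bv}\\
\E\|\e_t^\bias\|^2&\le\E\|\e_{t-1}^\bias\|^2-\eta_t\E\|\e_{t-1}^\bias\|_\Cov^2,\label{eq:contract}\\
\mathrm{Bias}&\le\|\e_0\|^2\Big(\max_{\lambda\in[0,1]}\lambda p(\lambda)^2+\max_{t\ge1,\ \lambda\in[0,1]}\eta_t\lambda g_t(\lambda)^2\Big).\label{eq:bias}
\end{align}
\end{lemma}
\begin{proof}
(a) The two parts of $\zeta_t$ are uncorrelated, so $\E[\zeta_t\zeta_t^\top]\succeq\sigma^2\Cov$. Now use \eqref{eq:unroll}.

(b) The process $\e_t^\vr=\e_t-\e_t^\bias$ is the error of SGD started at $\ws$, and it has mean zero. By \eqref{eq:assume}, its covariance $\mathbf U_t$ satisfies
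\[
\mathbf U_t\preceq\E[(\Id-\eta_t\x\x^\top)\mathbf U_{t-1}(\Id-\eta_t\x\x^\top)]+\eta_t^2\sigma^2\Cov .
\]
If $\mathbf U_{t-1}\preceq\sigma^2\Id$, the right side is at most $\sigma^2(\Id-2\eta_t\Cov+2\eta_t^2\Cov)\preceq\sigma^2\Id$. So $\mathbf U_t\preceq\sigma^2\Id$ for all $t$. The martingale differences of this process therefore have covariance at most $\sigma^2\E[(\Cov-\x\x^\top)^2]+\sigma^2\Cov\preceq2\sigma^2\Cov$. Equation \eqref{eq:unroll} gives $\E\|\sum_tc_t\e_t^\vr\|_\Cov^2\le2\sigma^2\sum_jV(\lambda_j)$, and \eqref{eq:bv} follows.

For \eqref{eq:contract}, expand the square and use \eqref{eq:assume} and $\eta_t^2\le\eta_t$. Summing over $t$ gives $\sum_t\eta_t\E\|\e_{t-1}^\bias\|_\Cov^2\le\|\e_0\|^2$. Also $\E\|(\Cov-\x_t\x_t^\top)\e_{t-1}^\bias\|^2\le\E\|\e_{t-1}^\bias\|_\Cov^2$. So \eqref{eq:unroll}, applied to the bias process, gives
\[
\mathrm{Bias}\le\|p(\Cov)\e_0\|_\Cov^2+\sum_t\max_\lambda\big(\eta_t\lambda g_t(\lambda)^2\big)\cdot\eta_t\E\|\e_{t-1}^\bias\|_\Cov^2,
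\]
which proves \eqref{eq:bias}.
\end{proof}

\paragraph{Dyadic eigenvalues.} In both lower bounds we take $n=\lfloor\log\kappa\rfloor$ and $\lambda_j=2^{-j}$ for $1\le j\le n$. Note that $T\ge2^n$. For a non-empty set $\cJ\subseteq\{1,\dots,n\}$ put
\[
Q_j=V(\lambda_j)+\lambda_jp(\lambda_j)^2,\qquad G_\cJ=\sum_{t=1}^T\max_{j\in\cJ}|a_t(\lambda_j)|+\sum_{j\in\cJ}|p(\lambda_j)| .
\]
\begin{lemma}\label{lem:cs}
We have $TQ_j\ge1/2$ for every $j$, and $G_\cJ^2\le3T\sum_{j\in\cJ}Q_j$.
\end{lemma}
\begin{proof}
By \eqref{eq:telescope} and Cauchy--Schwarz, $TV\ge(1-p)^2$. Since $T\lambda_j\ge1$, we get $TQ_j\ge(1-p(\lambda_j))^2+p(\lambda_j)^2\ge1/2$. Since $\sum_j1/\lambda_j\le2T$, Cauchy--Schwarz also gives
\[
G_\cJ\le\Big(T\sum_{j\in\cJ}V(\lambda_j)\Big)^{1/2}+\Big(2T\sum_{j\in\cJ}\lambda_jp(\lambda_j)^2\Big)^{1/2}\le\Big(3T\sum_{j\in\cJ}Q_j\Big)^{1/2}.\qedhere
\]
\end{proof}

\paragraph{The scheme in reverse time.} We lay the steps along the real line, last step first. Put $\tau_t=\sum_{s>t}|\eta_s|$ for $0\le t\le T$. The {\em cell} of step $t\ge1$ is $[\tau_t,\tau_{t-1})$. If $\eta_t=0$, the cell is empty and $a_t=0$. Define
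\[
u(\tau)=\sum_{t:\ \tau_t\le\tau}c_t .
\]
This is a right-continuous step function, equal to $0$ for $\tau<0$ and to $1$ for $\tau\ge\tau_0$. It has at most $k+1$ jumps, and none is in the interior of a cell.

Let $P_j$ be the function that vanishes on $(-\infty,0]$, is affine on the closure of each cell with increment $a_t(\lambda_j)$, and equals $1-p(\lambda_j)\exp(-\lambda_j(\tau-\tau_0))$ for $\tau\ge\tau_0$. By \eqref{eq:telescope} it is continuous. We write $P_j'$ for its right derivative.

On the cell of step $t$ we have $|P_j'|=\lambda_j|g_t(\lambda_j)|$, and by \eqref{eq:telescope} the difference $u-P_j$ moves affinely from $g_t(\lambda_j)$ to $g_t(\lambda_j)-a_t(\lambda_j)$. Outside the cells, $P_j'=\lambda_j(u-P_j)$. Therefore
\begin{equation}\label{eq:track}
\Big|\,|u-P_j|-\frac{|P_j'|}{\lambda_j}\Big|\le
\begin{cases}|a_t(\lambda_j)|&\text{on the cell of step }t,\\0&\text{outside the cells.}\end{cases}
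\end{equation}
Integrating over the cells and over $[\tau_0,\infty)$ separately, we also get
\begin{equation}\label{eq:length}
\int_{\mathbb R}\max_{j\in\cJ}|P_j'(\tau)|\,d\tau\le G_\cJ .
\end{equation}

\section{Proofs of results in Section~\ref{sec:lower}}
\begin{lemma}[Key inequality]\label{lem:key}
Consider any $k$-checkpoint scheme. Let $K=k+1$, $W=\sum_{j=1}^nV(\lambda_j)$ and $G=G_{\{1,\dots,n\}}$. If $KW\le1/200$, then
\[
n-\log K\le615\,(G+1).
\]
\end{lemma}
\begin{proof}
Let $M=\max_j|P_j'|$, so that $\int M\le G$ by \eqref{eq:length}. We cover the jumps of $u$ by a growing sequence of sets, one for each level of $M$. At every level the covering intervals must account for the total rise of $u$, which is $1$. We show that, on average over the levels, this uses up a constant amount of $\int M$ per level.

\medskip\noindent{\bf Step 1: the covering sets.} Put $\alpha_i=4^{-i}/K$ for $i\ge0$, and let $L_i$ be the closure of $\{M>\alpha_i\}$. The function $M$ vanishes for $\tau<0$, is constant on each cell, and decreases to $0$ on $[\tau_0,\infty)$. So $L_i$ is a finite union of compact intervals. The same is then true of
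\[
O_0=L_0\cup\bigcup_{s\text{ a jump of }u}[s,s+1],\qquad O_i=L_i\cup\bigcup_{[x,y]\text{ a component of }O_{i-1}}[x,\,2y-x]\quad(i\ge1).
\]
Let $z_i=\alpha_i|O_i|$, where $|\cdot|$ is length. Then $z_0\le1+\alpha_0|L_0|$ and $z_i\le z_{i-1}/2+\alpha_i|L_i|$. Pointwise, $\sum_i\alpha_i\mathbf 1\{M>\alpha_i\}\le\frac43M$. Hence
\begin{equation}\label{eq:zsum}
\sum_{i\ge0}z_i\le2\Big(1+\frac43G\Big)\le2+3G .
\end{equation}

Call a component of $O_i$ {\em active} if it contains a jump of $u$. Each level has at most $K$ active components. They have length at least $1$, and together they contain all the jumps. For an active component $I=[x,y]$ define
\[
X(I)=|u(y)-u(x-)|,\qquad Y(I)=\frac1{|I|}\int_I|u(\tau)-u(x-)|\,d\tau .
\]
Let $X_i$ and $Y_i$ be the sums of these over the active components of $O_i$. The jumps of $u$ add up to $1$, so
\begin{equation}\label{eq:Xlow}
X_i\ge1\quad\text{for all }i .
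\end{equation}

\noindent{\bf Step 2: the error in \eqref{eq:track} is small.} Let $\delta(I)$ be the largest value of $|a_t(\lambda_j)|$ over all $j$ and all steps $t$ whose closed cell meets $I$, or $0$ if there is no such step. An active component that meets a closed cell contains one of its endpoints, since jumps are not interior to cells. So a closed cell meets at most two active components of $O_i$. By Cauchy--Schwarz, at each level,
\begin{equation}\label{eq:delta}
\sum_{I\text{ active}}\delta(I)\le\sqrt{2KW}\le\frac1{10}.
\end{equation}
Points just outside a component $I=[x,y]$ of $O_i$ have $M\le\alpha_i$. Taking one-sided limits in \eqref{eq:track} gives, for every $j$,
\begin{equation}\label{eq:ends}
|u(x-)-P_j(x)|\le\frac{\alpha_i}{\lambda_j}+\delta(I),\qquad|u(y)-P_j(y)|\le\frac{\alpha_i}{\lambda_j}+\delta(I).
\end{equation}

\noindent{\bf Step 3: bounding $Y_i$.} Let $I=[x,y]$ be active at level $0$. By \eqref{eq:track} and \eqref{eq:ends} with $\lambda_1=1/2$, every $\tau\in I$ satisfies
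\begin{align*}
|u(\tau)-u(x-)|&\le|u(\tau)-P_1(\tau)|+|P_1(\tau)-P_1(x)|+|P_1(x)-u(x-)|\\
&\le2M(\tau)+\int_IM+2\alpha_0+2\delta(I).
\end{align*}
Average over $I$, using $|I|\ge1$, and sum over the at most $K$ active components. This gives
\begin{equation}\label{eq:Y0}
Y_0\le3G+2.2 .
\end{equation}
Now let $I=[x,y]$ be active at level $i\ge1$, and let $J$ range over the active components of $O_{i-1}$ contained in $I$. For $\tau\in I$, the difference $u(\tau)-u(x-)$ is the sum of the jumps in $[x,\tau]$. These are all the jumps of the components $J$ to the left of $\tau$, together with the jumps up to $\tau$ of the component containing $\tau$, if there is one. Therefore
\[
Y(I)\le\sum_JX(J)+\sum_J\frac{|J|}{|I|}\,Y(J).
\]
The construction of $O_i$ ensures $|J|\le|I|/2$. Summing over $I$,
\begin{equation}\label{eq:Yrec}
Y_i\le X_{i-1}+\tfrac12Y_{i-1}.
\end{equation}

\noindent{\bf Step 4: bounding $X_i$.} Suppose that $|O_i|\le2^n/5$, and let $I=[x,y]$ be active at level $i$. Let $j$ be the smallest integer with $2^j\ge5|I|$. Then $1\le j\le n$, $\lambda_j|I|\le1/5$ and $1/\lambda_j\le10|I|$. Put
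\[
\beta=10\alpha_i|I|+\delta(I),\qquad v=\int_I|P_j'| .
\]
By \eqref{eq:ends}, $X(I)\le2\beta+v$. By \eqref{eq:track} and \eqref{eq:ends}, every $\tau\in I$ satisfies
\[
|P_j'(\tau)|\le\lambda_j\big(|u(\tau)-P_j(\tau)|+\delta(I)\big)\le\lambda_j\big(|u(\tau)-u(x-)|+2\beta+v\big).
\]
Integrating over $I$ gives $v\le(Y(I)+2\beta+v)/5$, that is, $v\le(Y(I)+2\beta)/4$. So $X(I)\le\frac14Y(I)+\frac52\beta$. Summing over $I$ and using \eqref{eq:delta},
\begin{equation}\label{eq:Xrec}
X_i\le\tfrac14Y_i+25z_i+\tfrac14 .
\end{equation}

\noindent{\bf Step 5: summing over the levels.} Suppose that $|O_{N-1}|\le2^n/5$ for some $N\ge1$. The sets $O_i$ increase with $i$, so \eqref{eq:Xrec} holds for all $i<N$. In what follows, sums run over $0\le i<N$. Inequality \eqref{eq:Yrec} gives $\sum Y_i\le2Y_0+2\sum X_i$. Inserting this into the sum of \eqref{eq:Xrec} gives
\[
\sum X_i\le Y_0+50\sum z_i+N/2 .
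\]
By \eqref{eq:zsum}, \eqref{eq:Xlow} and \eqref{eq:Y0}, it follows that $N\le306G+205$.

The supposition therefore fails for $N=\lfloor306G\rfloor+206$. For this $N$,
\[
2^n/5<|O_{N-1}|=4^{N-1}Kz_{N-1}\le4^{N-1}K(2+3G).
\]
Taking logarithms, $n-\log K\le612G+410+\log(10+15G)\le615(G+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Strongly convex case:} Let $d=n$. Let the coordinates of $\x$ be independent, with the $j$-th uniform on $\{\pm\sqrt{\lambda_j}\}$. Let $\epsilon\sim N(0,\sigma^2)$ be independent of $\x$, and let $\w_0=0$ and $\ws=(\sigma,\dots,\sigma)$. Then $\|\x\|^2<1$ and $\Cov=\mathrm{diag}(\lambda_j)$, so \eqref{eq:assume} holds and the condition number is at most $\kappa$. The initial excess risk is less than $\sigma^2/2$.

Put $Q=\sum_jQ_j$ and $\Lambda=\log_+(\kappa/k)$. By Lemma~\ref{lem:risk}(a) the excess risk of any scheme is at least $\sigma^2Q/2$. By Lemma~\ref{lem:cs}, $TQ\ge n/2$. We claim that also $TQ\gtrsim\Lambda^2$.
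\begin{itemize}
\item If $KW>1/200$, then $TQ\ge TW\ge\kappa/(400k)\gtrsim\Lambda^2$.
\item If $KW\le1/200$, then Lemma~\ref{lem:key} gives $\log(\kappa/k)\le n-\log K+2\le617(G+1)$. Lemma~\ref{lem:cs} then gives $\Lambda^2\lesssim G^2+1\lesssim TQ$.
\end{itemize}
So the excess risk is $\gtrsim\sigma^2(n+\Lambda^2)/T\ge(\sigma^2d/T)\,\Phi(\kappa,k)$.

{\bf Smooth case:} Use the same instance with $\kappa=T$. It has $\|\w_0-\ws\|^2=\sigma^2d$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:upper}}
The {\em length} of a stretch of steps is the sum of its stepsizes, and distances between iterates are measured in this way. Put $m=|\cB|$ and $Z=m2^n$. We record the basic properties of Algorithm~\ref{algo:main}.
\begin{itemize}
\item In a cycle with offset $b$, phase $r\ge1$ has length $2^{b+r-1}$ and phase $0$ has length $2^b$. The cycle has length $2^{b+\ell}$ and ends with $2^b$ checkpoints at unit spacing.
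\item The whole run has length $Z$. It has $Z/2^\ell$ checkpoints, each of weight $2^\ell/Z$.
\item Every stepsize is at most $1/\nu$. There are at most $7\nu Z$ steps, because $\sum_rq_r\le(\ell+1)(2^\ell/\ell+1)+4\cdot2^\ell\le7\cdot2^\ell$.
\end{itemize}

\begin{lemma}\label{lem:alg}
Suppose that a scheme ends with Algorithm~\ref{algo:main}, started from $\w_{t_0}$, and returns its output. Then for all $\lambda\in(0,1]$,
\[
0\le\lambda g_{t_0}(\lambda)\le\frac1Z,\qquad\sum_{t>t_0}a_t(\lambda)^2\lesssim\frac{1+\ell/m}{\nu Z},\qquad\max_{t>t_0}\eta_t\lambda g_t(\lambda)^2\lesssim\frac{1+\ell/m}{\nu Z}.
\]
\end{lemma}
\begin{proof}
A checkpoint at distance $y$ after $\w_t$ contributes between $0$ and $(2^\ell/Z)e^{-\lambda y}$ to $g_t(\lambda)$. The $i$-th checkpoint of a cycle is at distance $2^{b+\ell}-2^b+i\ge i2^\ell$ from the start of the cycle. A full cycle has length $2^\ell$ times its number of checkpoints. Hence the $i$-th checkpoint after any cycle boundary is at distance at least $i2^\ell$ from that boundary. So the checkpoints after a boundary contribute at most
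\begin{equation}\label{eq:later}
\lambda\sum_{i\ge1}\frac{2^\ell}{Z}e^{-\lambda i2^\ell}\le\frac1Z
\end{equation}
to $\lambda g_t(\lambda)$, for every $t$ up to the boundary. This proves the first claim.

For $t>t_0$, write $g_t=g_t^\own+g_t^\later$, separating the checkpoints in the cycle of step $t$ from those in later cycles. Split $a_t$ in the same way. By \eqref{eq:later}, $a_t^\later\le\eta_t/Z$, so
\begin{equation}\label{eq:latersum}
\max_ta_t^\later\le\frac1{\nu Z},\qquad\sum_t(a_t^\later)^2\le\frac1{\nu Z}.
\end{equation}

Let step $t$ lie in phase $r$ of a cycle with offset $b$, and put $\theta=\lambda2^b$. The remaining checkpoints of this cycle are at distance at least $2^by_r$, where $y_0=0$ and $y_r=2^{r-1}-1$ for $r\ge1$. There are at most $2^b$ of them, they have unit spacing, and $\lambda\sum_{i\ge0}e^{-\lambda i}\le2$. Thus $\lambda g_t^\own\le(2^\ell/Z)\min\{2,\theta\}e^{-\theta y_r}$. Since $\eta_t\le2^r/(\nu q_r)$,
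\[
a_t^\own\le\frac{\omega_rB_{b,r}}{\nu Z},\qquad\text{where}\quad\omega_r=\frac{2^\ell}{q_r}\le\min\{\ell,2^r\},\quad B_{b,r}=2^r\min\{2,\theta\}e^{-\theta y_r}.
\]
The number of steps with a given pair $(b,r)$ is $2^{n-b-\ell}\cdot\nu2^bq_r=\nu Z/(m\omega_r)$. Therefore
\[
\sum_t(a_t^\own)^2\le\frac1{m\nu Z}\sum_{b\in\cB}\sum_{r=0}^\ell\omega_rB_{b,r}^2 .
\]
We split the double sum according to the size of $\theta$.
\begin{itemize}
\item If $\theta>2$, then $\sum_r\omega_rB_{b,r}^2\le\sum_{r\ge0}2^r4^{r+1}e^{-4y_r}\lesssim1$. These offsets contribute $O(m)$ in total.
\item If $\theta\le2$, then $B_{b,r}\le e^2\varphi(\lambda2^{b+r})$, where $\varphi(x)=xe^{-x/2}$. The offsets are at least $\ell$ apart, so each integer equals $b+r$ for at most two pairs $(b,r)$. The sum $\sum_{i\in\mathbb Z}\varphi(\lambda2^i)^2$ is bounded uniformly in $\lambda$, and $\omega_r\le\ell$. These offsets contribute $O(\ell)$ in total.
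\end{itemize}
Together with \eqref{eq:latersum}, this proves the second claim.

In both cases $B_{b,r}\lesssim1$, so $a_t^\own\lesssim\ell/(\nu Z)$. A cycle has total weight $2^{b+\ell}/Z\le1/m$, so $g_t^\own\le1/m$. Also $g_t^\later\le1$. The third claim now follows from \eqref{eq:latersum} and $\eta_t\lambda g_t^2\le2a_t^\own g_t^\own+2a_t^\later g_t^\later$.
\end{proof}

\begin{lemma}[Choice of parameters]\label{lem:param}
For every real $x\ge2$ and integer $k\ge1$, there are inputs $n,\ell,\cB$ for which Algorithm~\ref{algo:main} has at most $k$ checkpoints, $x\le Z<2x$, and $\ell/m\lesssim\Phi(x,k)$.
\end{lemma}
\begin{proof}
Let $\ell_0=1+\lceil\log_+(x/k)\rceil$, so that $\ell_0^2/\log x\lesssim\Phi(x,k)$.

If $2\ell_0\le\log x$, take $\ell=\ell_0$, $m=\lfloor(\log x)/(2\ell)\rfloor$, $n=\lceil\log(x/m)\rceil$ and $\cB=\{0,\ell,\dots,(m-1)\ell\}$. Since $m\le\sqrt x$, we have $n\ge\frac12\log x\ge m\ell$, so these inputs are admissible. Moreover $x\le Z<2x$, $Z/2^\ell\le k$ and $\ell/m\le4\ell_0^2/\log x$.

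If $2\ell_0>\log x$, take $\ell=n=\lceil\log x\rceil$ and $\cB=\{0\}$. There is one checkpoint, $x\le Z<2x$, and $\ell/m\le2\log x\le8\ell_0^2/\log x$.
\end{proof}

\begin{lemma}[Burn-in]\label{lem:burn}
Let $n,\ell,\cB$ satisfy $\kappa\le Z\le T/36$. There are $\nu\ge2$ and a burn-in, with stepsizes decreasing from $1/2$ to $1/\nu$, such that the burn-in followed by Algorithm~\ref{algo:main} takes $T$ steps and satisfies
\[
\E[f(\wh)]-f(\ws)\lesssim\kappa e^{-T/(4\kappa)}\big(f(\w_0)-f(\ws)\big)+\frac{\sigma^2d}{T}\Big(1+\frac\ell m\Big)
\]
on every instance with condition number at most $\kappa$.
\end{lemma}
\begin{proof}
Let $\nu=2^h$ be the largest power of two with $18\nu Z\le T$. Then $h\ge1$ and $\nu Z>T/36$. The burn-in has stages $i=1,\dots,h$, and stage $i$ uses stepsize $2^{-i}$. Stage $i\ge2$ has $2^iZ$ steps, so its length is $Z$. These stages and Algorithm~\ref{algo:main} together take at most $2\nu Z+7\nu Z\le T/2$ steps. Stage $1$ takes all the remaining steps.

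By \eqref{eq:contract}, every checkpoint $t$ satisfies $\E\|\e_t^\bias\|^2\le(1-\frac1{2\kappa})^{T/2}\|\e_0\|^2$. We have $\Cov\preceq\Id$ and $\|\e_0\|^2\le2\kappa(f(\w_0)-f(\ws))$. By convexity, $\mathrm{Bias}\le2\kappa e^{-T/(4\kappa)}(f(\w_0)-f(\ws))$.

Let $\lambda\in[1/\kappa,1]$, so that $\lambda Z\ge1$. Let $t_0$ be the last step of the burn-in. For $t\le t_0$, Lemma~\ref{lem:alg} gives $0\le a_t(\lambda)\le(\eta_t/Z)\prod_{s=t+1}^{t_0}(1-\eta_s\lambda)$. Since $\sum_{s\ge0}\eta^2(1-\eta\lambda)^{2s}\le\eta/\lambda$, summing stage by stage gives
\[
\sum_{t\le t_0}a_t(\lambda)^2\le\sum_{i=1}^h\frac{2^{-i}}{\lambda Z^2}\,e^{-2\lambda Z(h-i)}\le\frac1{\nu Z}\sum_{i=1}^h\Big(\frac2{e^2}\Big)^{h-i}\le\frac2{\nu Z}.
\]
With Lemma~\ref{lem:alg}, this shows $V(\lambda)\lesssim(1+\ell/m)/T$. Now apply \eqref{eq:bv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
{\bf Strongly convex case:} Apply Lemma~\ref{lem:param} with $x=\kappa$, and then Lemma~\ref{lem:burn}.

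{\bf Smooth case:} Apply Lemma~\ref{lem:param} with $x=T/28\ge2$, and run Algorithm~\ref{algo:main} from $\w_0$ with $\nu=2$. It takes at most $14Z\le T$ steps, and the unused steps get stepsize zero. Lemma~\ref{lem:alg} and $0\le p\le1$ give $\lambda p(\lambda)^2\le1/Z\le28/T$. The same lemma bounds both $V(\lambda)$ and $\eta_t\lambda g_t(\lambda)^2$ by $O(\Phi(T/28,k)/T)$. Since $\Phi(T/28,k)\lesssim\Phi(T,k)$ for $T\ge56$, the claim follows from \eqref{eq:bv} and \eqref{eq:bias}.
\end{proof}

\begin{remark}[The dimension factor for Step Decay]\label{rem:dim}
Algorithm~1 of \citet{GeKKN19} has phases $i=1,\dots,\log T$, each with $T/\log T$ steps of size $2^{-i}$, and it returns $\w_T$. For this scheme $\lambda g_t(\lambda)^2\le\lambda e^{-2\lambda\tau_t}\le\min\{1,1/(2e\tau_t)\}$. Before the last phase $\tau_t\ge\eta_tT/(2\log T)$, and in the last phase $\eta_t=1/T$. Also $\tau_0\ge T/(2\log T)$. So \eqref{eq:bias} gives $\mathrm{Bias}\le2R^2\|\w_0-\ws\|^2(\log T)/T$ in the original units. This is the initial error term of their Theorem~2 without the factor $d$.
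\end{remark}

\section{Proofs of results in Section~\ref{sec:monotone}}
\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
{\bf Upper bound:} Take $n=\lceil\log\kappa\rceil$, $\ell=\max\{1,n-\lfloor\log k\rfloor\}$ and $\cB=\{n-\ell\}$. Algorithm~\ref{algo:main} then consists of one cycle with $2^{n-\ell}\le k$ checkpoints. Its stepsizes are at most $1/\nu$. They do not increase, because $2^{r-1}/q_r$ is increasing in $r\ge1$ and $q_0\ge q_1$. Since $\kappa\le Z<2\kappa$ and $\ell\le2+\log_+(\kappa/k)$, Lemma~\ref{lem:burn} gives the claim.

\medskip\noindent{\bf Lower bound:} Let $n=\lfloor\log\kappa\rfloor$ and $\rho=T\max_jQ_j$. By Lemma~\ref{lem:cs}, $\rho\ge1/2$. For a maximizing $j$, let the scalar covariate be $\pm1$ with probability $\lambda_j/2$ each, and $0$ otherwise. Take independent $N(0,\sigma^2)$ noise, $\w_0=0$ and $\ws=\sigma$. By Lemma~\ref{lem:risk}(a) the excess risk is at least $\sigma^2\rho/(2T)$. So it suffices to prove $\log(\kappa/k)\lesssim\rho$. Put
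\[
z=10^5k\rho,\qquad\cJ=\{j\le n:\ 2^j\ge400z\sqrt\rho\}.
\]
We will show that $|\cJ|\le1200\rho$. Since $|\cJ|\ge n-\log(400z\sqrt\rho)$, this gives $\log(\kappa/k)\le1200\rho+27+\frac32\log\rho\lesssim\rho$. We may assume that $\cJ$ is not empty, and then $T\ge2^n\ge z$.

\medskip\noindent{\bf Step 1: beyond $z$, the function $u$ is close to $1$ on average.} In this step $a_t$, $g_t$, $p$ and $V$ are evaluated at $\lambda_1=1/2$. Let $\mathcal T=\{t\ge1:\tau_{t-1}>z\}$, which is an initial segment of the steps. By monotonicity, $\eta_t\ge\tau_{t-1}/T>z/T$ for $t\in\mathcal T$. Hence
\[
\sum_{t\in\mathcal T}\frac{a_t^2}{\eta_t}\le\frac{TV}{z}\le\frac\rho z .
\]
Cut $\mathcal T$ after each checkpoint, which gives at most $2k$ runs of consecutive steps. We always have $|a_t|=\frac12\eta_t|g_t|\le|g_t|$. If $t-1$ and $t$ lie in the same run, then $|g_t|=|g_{t-1}|+|a_t|$. So $|g_t|\ge\sum_{s\le t}|a_s|$, with the sum taken within the run. It follows that on each run
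\[
\sum_t\frac{a_t^2}{\eta_t}=\frac12\sum_t|g_t||a_t|\ge\frac14\Big(\sum_t|a_t|\Big)^2 .
\]
Cauchy--Schwarz over the runs gives $\sum_{t\in\mathcal T}|a_t|\le\sqrt{8k\rho/z}\le0.009$. Also $|p|\le\sqrt{2\rho/T}\le0.005$.

So $P_1$ has total variation at most $0.014$ on $[z,\infty)$. On the whole line its total variation is at most $\sqrt{TV}+|p|\le2\sqrt\rho$. Since $P_1$ tends to $1$, these two numbers bound $|P_1-1|$ on $[z,\infty)$ and on $[0,z]$ respectively.

On the cell of step $t$ we have $P_j'=\lambda_jg_t(\lambda_j)$ and $u-P_j=(1-\lambda_j(\tau-\tau_t))\,g_t(\lambda_j)$. Since $\eta_t\lambda_j\le1/2$, for every $j$ there is a function $\theta_j$ with
\begin{equation}\label{eq:ode}
P_j'=\theta_j\lambda_j(u-P_j)\quad\text{and}\quad1\le\theta_j\le2\quad\text{on }[0,\infty).
\end{equation}
In particular $|u-P_1|\le2|P_1'|$. Combining these bounds, for every $y>0$,
\begin{equation}\label{eq:uclose}
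\int_0^y|u-1|\le4\sqrt\rho+2z\sqrt\rho+0.014\,y\le4z\sqrt\rho+0.014\,y .
\end{equation}

\noindent{\bf Step 2: each $j\in\cJ$ needs its own window.} Solve \eqref{eq:ode} with $P_j(0)=0$ and use \eqref{eq:uclose}. For $j\in\cJ$ and $0<y\le2^j$ this gives
\[
\Big|P_j(y)-1+\exp\Big(-\lambda_j\int_0^y\theta_j\Big)\Big|\le2\lambda_j\int_0^y|u-1|\le0.02+0.028\le0.05 .
\]
Consequently $P_j(2^j)-P_j(2^{j-2})\ge e^{-1/2}-e^{-1}-0.1\ge0.1$. Each point lies in at most two of the windows $(2^{j-2},2^j)$, so \eqref{eq:length} gives $G_\cJ\ge|\cJ|/20$. Lemma~\ref{lem:cs} gives $G_\cJ^2\le3|\cJ|\rho$. Hence $|\cJ|\le1200\rho$, as required.
\end{proof}

\end{document}
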